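# A Cube-Root Law for Samplers in Log-Linear Online DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

For tabular policies, a suitable sampler makes one DPO gradient step cancel the linear part of the error, and the iterates reach an $O(\sigma)$ noise floor in $O(\log\log(1/\sigma))$ steps. We study the cost of this cancellation for realizable log-linear policies with $d$ parameters and $N\ge d$ comparison pairs. Suppose the features come from arbitrary vectors by a random rotation followed by a well-conditioned scaling with spread-out spectrum. With high probability, every schedule of samplers needs $\Omega((d/\log N)^{1/3})$ steps to cancel the linear term, even if it is tailored to the features and uses arbitrary step sizes. For Gaussian features on at least $d^3$ prompt–response pairs, $O(1+(d/\log N)^{1/3})$ steps suffice. In this Gaussian model, among samplers that are bounded and Lipschitz at the reference policy, the optimal number of steps for reaching the $O(\sigma)$ floor is, for small $\sigma$,

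$$\Theta\Big(\min\big\{\log(1/\sigma),\ 1+(d/\log N)^{1/3}\big\}\Big).$$

The lower bounds rest on an eigenvalue-counting estimate that holds for all reweightings of the pairs at once.

**Summary of the result.** Shi, Zhou and Du [2] showed that the samplers DPO-Mix-R and DPO-Mix-P make tabular DPO converge quadratically. The note [1] turned this into a $\log\log(1/\sigma)$ horizon for DPO-Mix-R with noisy gradients. We ask how much of this speedup survives function approximation.

Let $T_*$ be the least number of gradient steps, each with its own sampler, that together cancel the linear term as a Newton step does. In the tabular case $T_*=1$. For the Gaussian features above, Theorem 1 gives

$$T_*\asymp 1+(d/\log N)^{1/3}.$$

A bounded number of steps therefore requires exponentially many pairs. Even for the tabular policy class, a random well-conditioned change of parameters with spread-out spectrum gives $T_*=d^{1/3+o(1)}$.

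Before this threshold, and for worst-case spectra, no schedule improves on the local rate of a fixed sampler with Chebyshev step sizes (Proposition 2). After it, the log-log transient returns in the Gaussian model, counted in cycles of length $O(T_*)$ (Theorem 2).

**Earlier work.** Beyond the tabular case, Kim et al. [3] and Han, Goyal and Ma [4] study how samplers affect the statistical error of DPO minimizers. We count gradient steps, as [1, 2] do. The condition $T_*=1$ says that the pair features form a scalable frame [5], and choosing one best reweighting is a form of diagonal preconditioning [6, 7]. Our question concerns products of different reweightings. Oracle lower bounds for first-order methods do not answer it, because the sampler knows the features. Removing an eigenvalue with a matching step size is the classical idea behind Richardson iteration [8].

## 1 Setup and notation

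Let $\mathcal X$ be a finite set of prompts and $\mathcal Y$ a set of $A\ge2$ responses. For features $\phi(x,a)\in\mathbb R^d$, take

$$\pi_\theta(a\mid x)\propto\pi_{\rm ref}(a\mid x)\,e^{\theta^\top\phi(x,a)/\beta},\qquad r(x,a)=\theta_*^\top\phi(x,a).$$

There are $N=|\mathcal X|\binom A2$ comparison pairs $i=(x,\{a,a'\})$, with features $z_i=\phi(x,a)-\phi(x,a')$. We normalize $\|z_i\|\le1$ and $\|\theta_*\|\le1$, and start at $\theta_0=0$. Write $e_t=\theta_t-\theta_*$. The pairwise error of [1] is $\delta_t(i)=-z_i^\top e_t$, so $\|\delta_t\|_\infty\le\|e_t\|$.

Let $f(u)=(1+e^{-u})^{-1}$. We absorb the sampling probabilities, the sampling coefficient and the learning rate into weights $w_t\in[0,\infty)^N$. The empirical DPO update is

$$\theta_{t+1}=\theta_t+\sum_iw_{t,i}\big(f(z_i^\top\theta_*)-f(z_i^\top\theta_t)\big)z_i+\xi_t,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2. \tag{1}$$

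As in [1, 2], one noise level is prescribed for all samplers. Here $\sigma$ bounds the Euclidean norm rather than each coordinate, and nothing else is assumed about the noise.

Put $H(w)=\sum_iw_iz_iz_i^\top$ and $\mathcal C=\{H(w):w\ge0\}$. With the secant slope $f[u,v]=\int_0^1f'(u+s(v-u))\,ds$, the update becomes

$$e_{t+1}=\big(I-H(\widetilde w_t)\big)e_t+\xi_t,\qquad \widetilde w_{t,i}=w_{t,i}\,f[z_i^\top\theta_t,z_i^\top\theta_*]. \tag{2}$$

If the weights depend continuously on the iterates, the derivative at $\theta_*$ of $T$ exact steps is $(I-H_T)\cdots(I-H_1)$ with $H_t\in\mathcal C$. Every such product can occur. Define

$$T_*:=\min\{T\ge1:\ (I-H_T)\cdots(I-H_1)=0\text{ for some }H_1,\dots,H_T\in\mathcal C\}.$$

**Assumption 1** (Randomly oriented features). *We have $N\ge d$ and $z_i=\nu\,\Sigma^{1/2}U^\top\psi_i$. The vectors $\psi_i\in\mathbb R^d$ are arbitrary, $U$ is Haar distributed on $SO(d)$ independently of them, and $\nu>0$ is any common factor ensuring $\|z_i\|\le1$. The matrix $\Sigma=\operatorname{diag}(\lambda_j)$ has $1\le\lambda_j\le\kappa$. For some $K\ge1$, the numbers $b_j=1/\lambda_j$ satisfy*

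$$\#\{j:b_j\in J\}\le Kd|J|+d^{2/3}\qquad\text{for every interval }J. \tag{3}$$

For example, equally spaced eigenvalues in $[1,\kappa]$ satisfy (3) with $K=\kappa^2/(\kappa-1)$. We use two special cases of the assumption.

- **Gaussian model.** Before the common rescaling, the $\phi(x,a)$ are independent $\mathcal N(0,\Sigma)$ vectors, and $|\mathcal X|A\ge d^3$. Rotation invariance of the standard Gaussian supplies $U$.
- **Reparametrized tabular model.** There is one prompt and $A=d+1$. The $\psi_i$ are the differences of standard basis vectors of $\mathbb R^A$, viewed in $\mathbf 1^\perp\cong\mathbb R^d$.

The cone $\mathcal C$ does not depend on $\nu$, so Sections 2–5 take $\nu=1$. Sections 2–4 condition on the $\psi_i$.

**Definition 1** (Regular sampler). A sampler is a sequence of maps $w_t(h_t)$ with $h_t=(\theta_*,\theta_0,\dots,\theta_t)$. The maps may depend arbitrarily on the features and on $\sigma$. The sampler is *reward-free* if it does not use $\theta_*$. Let $|h|$ be the largest norm of an entry of $h$. The sampler is *$\Lambda$-regular* if, for all $t$ and all $|h|\le1/\Lambda$,

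$$\|H(w_t(0))\|\le\Lambda,\qquad\|H(w_t(h))-H(w_t(0))\|\le\Lambda|h|.$$

With bounded step sizes, the uniform, on-policy, Mix-R and Mix-P samplers are regular, because their weights change by factors $e^{O(|h|)}$. Regularity is needed only from Section 6 on.

The constants $c,C>0$ may change from line to line. They are absolute in Sections 2 and 3. Later they may depend on $\kappa$ and $K$, unless stated otherwise. We assume that $d$ exceeds a constant depending only on an upper bound for $\kappa$. We write $\mathbf i=\sqrt{-1}$ and $\operatorname{Im}X=(X-X^*)/2\mathbf i$.

We use five standard results.

- **(F1) Concentration** [9]. If $F$ is $\ell$-Lipschitz on $SO(k)$ in the Frobenius norm, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-(k-2)t^2/(24\ell^2)}$ under Haar measure.
- **(F2) Sign patterns** [10]. Any $n$ real polynomials of degree at most $D$ in $p$ variables have at most $(CDn)^p$ sign patterns in $\{-,0,+\}^n$.
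- **(F3) Spectral sparsification** [11]. For $\epsilon\in(0,1)$, a nonnegative combination $L$ of matrices $\psi_i\psi_i^\top$ has a nonnegative reweighting $L'$ with at most $Cd/\epsilon^2$ terms and $(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L$.
- **(F4) Grace–Walsh–Szegő** [12]. If $\Phi$ is a symmetric multi-affine polynomial and $\ell_1,\dots,\ell_d$ lie in a closed half-plane, then $\Phi(\ell_1,\dots,\ell_d)=\Phi(\omega,\dots,\omega)$ for some $\omega$ in that half-plane.
- **(F5) Random nets** [13]. For a class of VC dimension at most $D$, a sample of $n\ge\max(D,8/\epsilon)$ independent points meets every set of probability at least $\epsilon$, except with probability at most $2(2en/D)^D2^{-\epsilon n/2}$.

## 2 Eigenvalue crowding for one fixed sampler

A step removes the error in the directions where $H$ has eigenvalue $1$. We therefore bound the number of eigenvalues near $1$.

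Let $B=U\Sigma^{-1}U^\top$ and $L(v)=\sum_iv_i\psi_i\psi_i^\top$. Then $0\prec B\preceq I$, and $H(w)$ is orthogonally similar to $B^{-1/2}L(w)B^{-1/2}$. We will need complex weights, from the set $\mathbb V=\{v\in\mathbb C^N:\operatorname{Im}v_i\le0\text{ for all }i\}$. For $v\in\mathbb V$ and $\eta\in(0,1]$, define

$$R(v)=(L(v)-B-\mathbf i\eta)^{-1},\qquad m(v)=\eta\operatorname{tr}\operatorname{Im}R(v).$$

The matrix $R$ is complex symmetric, and

$$\|R\|\le1/\eta,\qquad\operatorname{Im}R=R^*(\eta-\operatorname{Im}L)R\succeq\eta R^*R. \tag{4}$$

The quantity $m(v)$ is a smoothed eigenvalue count.

**Lemma 1** (Quadratic tail for crowding). *Fix $v\in\mathbb V$ and $\eta\in(0,1]$. If $M_0\ge C_1(K\eta d+d^{2/3})$ for a large absolute constant $C_1$, then*

$$\mathbb P\big(m(v)\ge M_0\big)\le e^{-cM_0^2}.$$

*Proof.* Work in the basis given by the columns of $U$, so that $B=\operatorname{diag}(b_j)$. Put $P=\eta\operatorname{Im}R$, which satisfies $0\prec P\preceq I$. Suppose $M:=\operatorname{tr}P\ge M_0$. We find a principal block on which an unlikely event occurs.

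*Step 1: choosing a scale.* Give the point $b_j$ mass $P_{jj}\le1$. Let $J=[\alpha,\alpha+\gamma]$ be a shortest closed interval of mass at least $M/2$. Its endpoints are among the $b_j$. It contains at least $2d^{2/3}$ points, so (3) gives $Kd\gamma\ge d^{2/3}$. Hence every interval of length $\gamma$ contains at most $2Kd\gamma$ points. Define

$$g_j=\frac{\gamma}{b_j-\alpha-\mathbf i\gamma}.$$

These numbers lie on a circle of diameter $1$ through the origin, and

$$\sum_j|g_j|^2\le4Kd\gamma\sum_{n\ge0}(1+n^2)^{-1}\le9Kd\gamma.$$

Call $j$ *good* if $P_{jj}\ge M|g_j|^2/(36Kd\gamma)$. The other indices have total mass at most $M/4$.

The good indices $j$ with $b_j\in J$ have mass at least $M/4$. For each such $j$, minimality of $J$ shows that the good $l$ with $|b_l-b_j|>\gamma/3$ also have mass at least $M/4$. For these pairs, with $s=|b_l-b_j|/\gamma$,

$$|g_j-g_l|\ge\frac{s}{\sqrt2(\sqrt2+s)}\ge\frac18.$$

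Therefore

$$\sum_{j,l\text{ good}}P_{jj}P_{ll}|g_j-g_l|^2\ge2^{-10}M^2. \tag{5}$$

*Step 2: choosing a block.* Let $\epsilon=2^{-23}$ and $Q_{jl}=P_{jl}/\sqrt{P_{jj}P_{ll}}$. Form a set $E$ by including each good $j$ independently with probability $\epsilon P_{jj}$. Put $k=|E|$ and $V=\sum_{j,l\in E}|g_j-g_l|^2$. Then:

- $\mathbb Ek\in[3\epsilon M/4,\epsilon M]$ and $\operatorname{Var}k\le\epsilon M$.
- $\mathbb EV\ge2^{-10}(\epsilon M)^2$ by (5), and $\operatorname{Var}V\le2(\epsilon M)^2+4(\epsilon M)^3$ because disjoint pairs are independent.
- $\mathbb E\|Q_{EE}-I\|_F^2\le\epsilon^2\|P\|_F^2\le\epsilon^2M$.

For large $C_1$, the inequalities of Chebyshev and Markov give a set $E$ with

$$\epsilon M/2\le k\le2\epsilon M,\qquad V\ge2^{-11}(\epsilon M)^2,\qquad\|Q_{EE}-I\|_F^2\le4\epsilon k.$$

In particular, at most $16\epsilon k$ eigenvalues of $Q_{EE}$ lie below $1/2$. Let $g=\operatorname{diag}(g_j)_{j\in E}$, and let $g^\circ$ be its traceless part. Then

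$$\|g^\circ\|_F^2=V/(2k)\ge2^{-14}k. \tag{6}$$

*Step 3: a constraint on the block.* Define $Y=((\gamma R_{EE})^{-1}+g^{-1})^{-1}$. Since $\operatorname{Im}R_{EE}\succ0$ and $\operatorname{Im}g^{-1}=-I$, this matrix exists and $\|Y\|\le1$. Moreover,

$$g-Y=g(\gamma R_{EE}+g)^{-1}g.$$

The singular values of $g-Y$ are thus the reciprocals of those of $Z=|g|^{-1}(\gamma R_{EE}+g)|g|^{-1}$. As $\operatorname{Im}g\succeq0$, we have $\operatorname{Im}Z\succeq DQ_{EE}D$, where $D$ is diagonal and

$$D_{jj}^2=\frac{\gamma P_{jj}}{\eta|g_j|^2}\ge\frac{M}{36K\eta d}\ge\frac{C_1}{36}.$$

So $\|Zx\|\ge(C_1/72)\|x\|$ on a subspace of codimension at most $16\epsilon k$. Since $\|g-Y\|\le2$, for large $C_1$ we obtain

$$\|g-Y\|_F^2\le(72/C_1)^2k+64\epsilon k\le2^{-16}k\le\tfrac14\|g^\circ\|_F^2. \tag{7}$$

*Step 4: the constraint is unlikely.* Now fix deterministic $E$ and $J$ satisfying (6), and put $W=U^\top L(v)U$. The Schur complement formula gives

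$$\gamma Y^{-1}=W_{EE}-W_{EE^c}\big(W_{E^cE^c}-\operatorname{diag}(b_j)_{j\notin E}-\mathbf i\eta\big)^{-1}W_{E^cE}-(\alpha+\mathbf i\gamma+\mathbf i\eta)I.$$

For $O\in SO(k)$ acting on the coordinates $E$, replacing $U$ by $U(O\oplus I)$ preserves Haar measure and sends $Y$ to $O^\top YO$.

Given $Y$, consider $F(O)=\operatorname{Re}\operatorname{tr}((g^\circ)^*O^\top YO)$. It has mean zero, because $g^\circ$ is traceless, and it is $2\|g^\circ\|_F$-Lipschitz. If $O^\top YO$ satisfies (7), then $F(O)\ge\|g^\circ\|_F^2/2$. By (F1) and (6), the event (7) has probability at most $e^{-ck^2}$.

There are at most $d^{k+2}$ choices of $(E,J)$ with $|E|=k$. Summing over $k\ge\epsilon M_0/2$, and using $M_0\ge C_1d^{2/3}$, proves the lemma. □

**Remark 1** (Origin of the block argument). Nguyen [14] passes to a well-invertible submatrix to prove overcrowding estimates for matrices with independent entries. Lemma 1 adapts that idea to a Haar rotation.

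## 3 From one sampler to all samplers

A sampler may depend on $U$, so Lemma 1 requires a union bound. To resolve a window of width $\eta$, (F3) keeps about $d/\eta^2$ pairs. This would give the exponent $1/4$. The next lemma keeps only about $d/\eta$ pairs when $m\asymp\eta d$, which gives the correct exponent.

**Lemma 2** (Unbiased resolvent sparsification). *Fix $U$, $w\ge0$ and $\eta\in(0,1]$, and put $v^0=w/(1+\mathbf i\eta)$. There is a random $v\in\mathbb V$ with*

$$\mathbb ER(v)=R(v^0),\qquad\mathbb E|\operatorname{supp}v|\le\frac{2\big(m(v^0)+3\eta d\big)}{\eta^2}.$$

*Proof.* Discard indices with $w_i=0$ or $\psi_i=0$, and process the others one at a time, starting from $v^0$. When index $i$ is reached, its weight is $1/u$ with $u=(1+\mathbf i\eta)/w_i$. Let $R$ be the current resolvent and $R_0$ the resolvent with this weight set to zero. Put $q=\psi_i^\top R_0\psi_i$, so that $\operatorname{Im}q>0$ by (4). The Sherman–Morrison formula gives

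$$R=R_0-\frac{R_0\psi_i\psi_i^\top R_0}{u+q}.$$

Define

$$p=\frac{\operatorname{Im}q}{\operatorname{Im}q+\frac12\operatorname{Im}u},\qquad u'=p(u+q)-q.$$

Replace the weight by $1/u'$ with probability $p$, and by $0$ otherwise. Since $\operatorname{Im}u'=\frac p2\operatorname{Im}u>0$, the weights stay in $\mathbb V$. Since $p/(u'+q)=1/(u+q)$, the resolvent is a martingale.

To bound $p$, note that $\psi_i^\top R\psi_i=uq/(u+q)$. Cauchy–Schwarz gives

$$|u+q|^2\le\Big(\frac{|u|^2}{\operatorname{Im}u}+\frac{|q|^2}{\operatorname{Im}q}\Big)(\operatorname{Im}u+\operatorname{Im}q),$$

and hence

$$\operatorname{Im}\psi_i^\top R\psi_i=\frac{|u|^2\operatorname{Im}q+|q|^2\operatorname{Im}u}{|u+q|^2}\ge\frac{\operatorname{Im}u\,\operatorname{Im}q}{\operatorname{Im}u+\operatorname{Im}q}\ge\frac{p\eta}{2w_i}.$$

Taking expectations and using the martingale property,

$$\mathbb E|\operatorname{supp}v|\le\frac2\eta\operatorname{Im}\operatorname{tr}\big(L(w)R(v^0)\big).$$

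Finally, the definition of $R(v^0)$ gives

$$L(w)R(v^0)=(1+\mathbf i\eta)I+\big(B-\eta^2I+\mathbf i\eta(B+I)\big)R(v^0).$$

By (4), the imaginary part of the trace is at most $\eta d+m(v^0)/\eta+2d$. □

**Lemma 3** (Net for unbounded weights). *Let $\mathcal W\subset\mathbb V$ consist of vectors with at most $s$ nonzero entries. There is a subset $\mathcal W'\subset\mathcal W$ of size at most $N^{Cs}$ such that every $v\in\mathcal W$ has a $v'\in\mathcal W'$ with*

$$\|(L(v)-\mathbf i)^{-1}-(L(v')-\mathbf i)^{-1}\|\le1/(9d^2). \tag{8}$$

*For every $U$ and $\eta\in[1/d,1]$, (8) implies $|m(v)-m(v')|\le1$.*

*Proof.* We may assume $s\le N$. Fix one of at most $N^s$ index sets of size $s$ containing the support. The real and imaginary parts of the entries of $G=(L(v)-\mathbf i)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2d$ in $2s$ real variables, with positive denominator $|\det(L(v)-\mathbf i)|^2$.

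Compare each with a grid of mesh $1/(18d^3)$. This takes $O(d^5)$ polynomial signs, so (F2) gives at most $d^{Cs}$ patterns. Keeping one vector for each pattern realized in $\mathcal W$ proves (8).

For the last claim, put $X=B+\mathbf i(\eta-1)I$, so that $\|X\|\le2$. The resolvent identity gives

$$R(v)-R(v')=(I+R(v)X)(G-G')(I+XR(v')).$$

Hence $|m(v)-m(v')|\le\eta d(3/\eta)^2/(9d^2)\le1$. □

Set

$$\tau:=\Big(\frac{d}{K^2\log N}\Big)^{1/3},\qquad\eta_0:=\frac1{K\tau}.$$

Then $Kd\eta_0^3=\log N$ and $Kd\eta_0=d/\tau\ge d^{2/3}$.

**Proposition 1** (Uniform eigenvalue count). *Under Assumption 1, there is an event $\mathcal G$ of probability at least $1-e^{-d}$ on which the following holds. For every $H\in\mathcal C$ and every $\eta\ge\eta_0$, the matrix $H$ has at most $C_2K\eta d$ eigenvalues in $[1-\eta,1+\eta]$. The constant $C_2$ is absolute.*

*Proof.* The claim is trivial if $\tau\le1$. Assume $\tau>1$, which implies $\eta_0\ge1/d$. Fix $\eta\in[\eta_0,1]$ and put $M_0=C_0K\eta d$, with $C_0$ large.

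Suppose some $H(w)$ has $n\ge36M_0$ eigenvalues in the window. Since $B\preceq I$, there is an $n$-dimensional subspace on which $\|(L(w)-B)x\|\le\eta\|x\|$. On this subspace, $\|R(v^0)^{-1}x\|\le3\eta\|x\|$. By (4),

$$m(v^0)\ge\eta^2\|R(v^0)\|_F^2\ge n/9\ge4M_0.$$

Lemma 2 now gives $\mathbb E[m(v)-\eta^2|\operatorname{supp}v|/8]\ge m(v^0)/2$. So some $v$, with support size $s$, satisfies $m(v)\ge2M_0+\eta^2s/8$.

Apply Lemma 3 to all $s$-sparse vectors in $\mathbb V$. The resulting net does not depend on $U$, and one of its points satisfies $m(v')\ge M_0+\eta^2s/8$. By Lemma 1, this has probability at most

$$\sum_{s\ge0}N^{Cs}e^{-c(M_0+\eta^2s/8)^2}\le e^{-cM_0^2}\sum_{s\ge0}e^{s(C\log N-cM_0\eta^2/4)}\le2e^{-cM_0^2}.$$

The last step uses $M_0\eta^2\ge C_0\log N$.

Take a union bound over $\eta=2^l\eta_0\le1$, for which $M_0\ge C_02^ld^{2/3}$. Any other $\eta\le1/2$ can be rounded up to one of these values, and $\eta>1/2$ is trivial. □

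## 4 Short schedules contract only linearly

**Lemma 4** (Linear-rate barrier). *On $\mathcal G$, for all $T\le\tau/(2C_2)$ and $H_1,\dots,H_T\in\mathcal C$,*

$$\|(I-H_T)\cdots(I-H_1)\|\ge(2eC_2K)^{-T}.$$

*Proof.* For $H\in\mathcal C$, obtain $X_H$ from $I-H$ by replacing each eigenvalue of modulus below $\eta_0$ with $\eta_0$. This change has rank at most $k_0=\lfloor C_2d/\tau\rfloor$. By Proposition 1, the singular values $a_1(H)\le\dots\le a_d(H)$ of $X_H$ satisfy

$$a_j(H)\ge j/(C_2Kd). \tag{9}$$

Put $n=d-Tk_0\ge d/2$. The product in the lemma differs from $X_{H_T}\cdots X_{H_1}$ by rank at most $Tk_0$. Its norm is therefore at least the $n$-th smallest singular value of $X_{H_T}\cdots X_{H_1}$.

The product of the $n$ smallest singular values of a matrix is supermultiplicative, since it is the least singular value of the $n$-th exterior power. Hence

$$\|(I-H_T)\cdots(I-H_1)\|\ge\prod_{t=1}^T\Big(\prod_{j\le n}a_j(H_t)\Big)^{1/n}. \tag{10}$$

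Now use (9) and $(n!)^{1/n}\ge n/e$. □

For worst-case spectra, the base of the exponential can be identified. Write $\rho_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Whenever $\Sigma\in\mathcal C$, multiples of $\Sigma$ with Chebyshev step sizes give a product of norm at most $2\rho_\kappa^T$ [8]. In the reparametrized tabular model, this is linearized DPO-Mix-R with a step-size schedule.

**Proposition 2** (Chebyshev barrier). *Fix $\kappa>1$ and $\epsilon\in(0,1)$. There are $K$ and $c>0$, depending only on $\kappa$ and $\epsilon$, and for each $d$ a matrix $\Sigma$ as in Assumption 1, with the following property. For any vectors $\psi_i$, with probability at least $1-2e^{-d}$,*

$$\|(I-H_T)\cdots(I-H_1)\|\ge\big((1-\epsilon)\rho_\kappa\big)^T$$

*for all $1\le T\le c(d/\log N)^{1/3}$ and all $H_1,\dots,H_T\in\mathcal C$.*

*Proof.* *Step 1: the spectrum.* Choose $\kappa'\in(1,\kappa)$ with $\rho:=\rho_{\kappa'}>(1-\epsilon)\rho_\kappa$. Let $y$ have the arcsine law on $[p,1]$, where $p=1/\kappa'$. Its logarithmic potential satisfies

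$$\mathbb E\log|y-a|\ge\log\frac{1-p}4\quad(a\in\mathbb R),\qquad\mathbb E\log y=2\log\frac{1+\sqrt p}2.$$

Let $b=uy$, with $u$ independent and uniform on $[\kappa'/\kappa,1]$. Then $b\in[1/\kappa,1]$ has a density bounded by some $K$. Conditioning on $u$ gives

$$\mathbb E\log|1-a/b|\ge\log\rho\qquad(a\in\mathbb R). \tag{11}$$

Take $b_j$ to be the $j/d$ quantile of $b$, so that (3) holds.

Fix a small constant $\eta>0$ and put $\zeta=1+\mathbf i\eta$. Constants $C$ below do not depend on $\eta$. The range of $T$ is empty unless $\log N\le c^3d$. By choosing $c$ last, we may thus assume that $d$ and $d/\log N$ are large in terms of $\eta$.

*Step 2: one fixed sampler.* For $L\succeq0$, define

$$L^\flat=L(I+\eta L)^{-1},\qquad H^\flat=\Sigma^{1/2}U^\top L^\flat U\Sigma^{1/2},\qquad F_L=\log|\det(\zeta-H^\flat)|.$$

Let $\ell_j$ be the eigenvalues of $L^\flat$, and $\mathsf e_k$ the elementary symmetric polynomials. Averaging principal minors gives the finite free convolution formula [15],

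$$\mathbb E\det(\zeta-H^\flat)=\sum_k(-1)^k\zeta^{d-k}\,\mathsf e_k(\lambda)\,\mathsf e_k(\ell)\Big/\binom dk.$$

By (F4), this equals $\prod_j(\zeta-\omega\lambda_j)$ for some $\omega$ with $\operatorname{Im}\omega\le0$. Its modulus is at least $\prod_j|\zeta-a\lambda_j|$, where $a=\operatorname{Re}\omega$.

If $a\notin[0,2]$, every factor is at least $1$. If $a\in[0,2]$, the function $b\mapsto\log|\zeta-a/b|$ is $C/\eta$-Lipschitz. By (11) and the choice of quantiles, the logarithm of the product is then at least $d\log\rho-C/\eta$.

Since $\|L^\flat\|\le1/\eta$, the function $F_L$ is $2\kappa\sqrt d/\eta^2$-Lipschitz in $U$. So (F1) gives $\log\mathbb Ee^{F_L}\le\mathbb EF_L+C/\eta^4$. Combining this with $\mathbb Ee^{F_L}\ge|\mathbb E\det(\zeta-H^\flat)|$ and applying (F1) again,

$$\mathbb P\big(F_L<d(\log\rho-2\eta)\big)\le e^{-\eta^6d^2/C}. \tag{12}$$

*Step 3: all samplers.* Apply (F3) with precision $\eta^3$. The map $L\mapsto L^\flat$ is operator monotone and concave, so $L^\flat$ changes by at most $\eta^3\|L^\flat\|\le\eta^2$ in norm.

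Next apply Lemma 3 to the nonnegative weights with at most $Cd/\eta^6$ nonzero entries. Since $\|(I+\eta L)^{-1}(L-\mathbf i)\|\le1/\eta$, the resolvent identity and (8) bound the further change in $L^\flat$ by $1/(9\eta^2d^2)\le\eta^2$.

These two changes move $F_L$ by at most $C\eta d$. The net has at most $N^{Cd/\eta^6}$ points. Hence (12) shows that, with probability at least $1-e^{-d}$,

$$F_{L(w)}\ge d(\log\rho-C\eta)\qquad\text{for all }w\ge0. \tag{13}$$

*Step 4: removing the regularization.* Work on $\mathcal G$ and the event (13). For invertible $L$ we have $(H^\flat)^{-1}=H^{-1}+\eta\Sigma^{-1}$. So the ordered eigenvalues of $H$ and $H^\flat$ satisfy $x_j/(1+\eta x_j)\le x_j^\flat\le x_j$. This extends to singular $L$ by continuity, and it gives

$$|\zeta-x_j^\flat|\le\min\{|1-x_j|+2\eta,\ 3\kappa/\eta\}.$$

For small $c$, the number $n$ in (10) is at least $(1-\eta^2)d$. Use the second bound for the $d-n$ largest values of $|1-x_j|$, and the first bound for the rest. Then (13) gives

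$$\sum_{j\le n}\log(a_j(H)+2\eta)\ge d(\log\rho-C\eta).$$

By (9) and $\log(1+x)\le\sqrt x$, we have $\sum_j\log(1+2\eta/a_j(H))\le C\sqrt\eta\,d$. Therefore $\sum_{j\le n}\log a_j(H)\ge d(\log\rho-C\sqrt\eta)$. Substitute into (10) and choose $\eta$ small. □

## 5 A cycle that cancels the linear term

The upper bound flattens one narrow band of the spectrum at each step. A band of $d/k$ eigenvalues and width $1/k$ can be flattened by a change of distribution whose divergence is of order $d/k^3$. Selecting from $N$ pairs can realize a divergence of order $\log N$.

Fix an integer $1\le k\le d$ and sort the $\lambda_j$. Cut the list after every $\lceil d/k\rceil$ entries. Cut it also at the points dividing $[1,\kappa]$ into $k$ equal intervals. This gives at most $2k-1$ groups.

For a group $G$, let $\lambda_G$ be its smallest eigenvalue. Let $\Delta_G$ be diagonal, with entries $\lambda_G/\lambda_j-1$ on $G$ and zero elsewhere. Then

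$$\|\Delta_G\|\le\frac{\kappa-1}k,\qquad\|\Delta_G\|_F^2\le\frac{2d(\kappa-1)^2}{k^3},\qquad\frac1\kappa I\preceq I+\Delta_G\preceq I. \tag{14}$$

The diagonal matrix $S_G=\Sigma(I+\Delta_G)/\lambda_G$ equals $1$ on $G$, so

$$\|S_G\|\le\kappa,\qquad\prod_G(I-S_G)=0. \tag{15}$$

**Lemma 5** (Gaussian cycle). *In the Gaussian model, take $k=\lceil(18\kappa(\kappa-1)^2d/\log N)^{1/3}\rceil$. With probability at least $1-e^{-d}$, the cone $\mathcal C$ contains $\Sigma$ and every $S_G$.*

*Proof.* There are $n=|\mathcal X|\lfloor A/2\rfloor\ge d^3/3$ disjoint pairs, and $\log n\ge\frac13\log N$. After division by $\sqrt2$, their features $x_1,\dots,x_n$ are independent $\mathcal N(0,\Sigma)$ vectors.

The sets $\{x:x^\top Mx>0\}$, with $M$ symmetric, have VC dimension at most $d^2\le(3n)^{2/3}$. By (F5), with probability at least $1-e^{-d}$, the sample meets every such set of probability at least $n^{-1/6}/3600$. Work on this event.

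Let $S=\Sigma(I+\Delta)$, where $\Delta$ is $0$ or some $\Delta_G$. Suppose $S\notin\mathcal C$. By Farkas' lemma, some symmetric $M$ has $\operatorname{tr}(MS)>0$ and $x_i^\top Mx_i\le0$ for all $i$.

For $y\sim\mathcal N(0,S)$, the centered quadratic form $X=y^\top My-\operatorname{tr}(MS)$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality and Cauchy–Schwarz give

$$\sqrt{\mathbb EX^2/15}\le\mathbb E|X|=2\mathbb EX_+\le2\sqrt{\mathbb EX^2\,\mathbb P(X>0)}.$$

Thus $\mathbb P(y^\top My>0)\ge1/60$.

Under $\mathcal N(0,\Sigma)$, the likelihood ratio of $\mathcal N(0,S)$ has second moment

$$\prod_j(1-\Delta_{jj}^2)^{-1/2}\le e^{\kappa\|\Delta\|_F^2/2}\le n^{1/6},$$

by (14) and the choice of $k$. By Cauchy–Schwarz, the set $\{x:x^\top Mx>0\}$ has $\mathcal N(0,\Sigma)$-probability at least $n^{-1/6}/3600$. It therefore contains a sample point, a contradiction. □

**Lemma 6** (Tabular cycle). *In the reparametrized tabular model, take $k=\lceil C(d\log d)^{1/3}\rceil$ with $C$ large. With probability at least $1-1/d$, the cone $\mathcal C$ contains $\Sigma$ and every $S_G$.*

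*Proof.* Uniform weights give a multiple of $\Sigma$. Let $p_a$ be the projection of the $a$-th basis vector of $\mathbb R^A$ onto $\mathbf 1^\perp$. Every symmetric operator $X$ on $\mathbf 1^\perp$ satisfies

$$X=\sum_{a<a'}(-p_a^\top Xp_{a'})\,(p_a-p_{a'})(p_a-p_{a'})^\top.$$

It suffices to show that these coefficients are nonnegative for $X=U(I+\Delta_G)U^\top$.

Write a uniform unit vector $u$ as a normalized Gaussian vector, and apply Bernstein's inequality to the traceless part of $\Delta_G$. With probability at least $1-d^{-5}$,

$$\Big|u^\top\Delta_Gu-\frac{\operatorname{tr}\Delta_G}d\Big|\le\frac{C'}d\big(\|\Delta_G\|_F\sqrt{\log d}+\|\Delta_G\|\log d\big)\le\frac1{2\kappa A},$$

where $C'$ is absolute and the last step uses (14). Apply this to the directions $U^\top(p_a\pm p_{a'})$, for all pairs and groups. Since $p_a^\top p_{a'}=-1/A$, polarization gives

$$-p_a^\top Xp_{a'}\ge\frac{1+\operatorname{tr}\Delta_G/d}{A}-\frac1{\kappa A}\ge0.\qquad\square$$

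## 6 Empirical gradients and the RMS noise floor

We return to the nonlinear update (1), with $\|z_i\|\le1$ and $0<\sigma\le1/2$.

**Lemma 7** (No early arrival at the floor). *For each $\Lambda\ge1$ there is $c=c(K,\Lambda)>0$ such that the following holds on $\mathcal G$. For every $\Lambda$-regular sampler and every $1\le T\le c\min\{\log(1/\sigma),\tau\}$, there is a $\theta_*$ in the unit ball for which every noise process allowed in (1) gives*

$$\sqrt{\mathbb E\|e_T\|^2}\ge\sigma^{2/3}.$$

*Proof.* Let $H_t^0=H(w_t(0))/4$ and $X=(I-H_{T-1}^0)\cdots(I-H_0^0)$. Take $\theta_*$ to be $\sqrt\sigma$ times a top right singular vector of $X$.

Whenever $|h_t|\le1/\Lambda$, the slopes in (2) are $\frac14+O(|h_t|)$. Regularity then gives

$$\|e_{t+1}-(I-H_t^0)e_t-\xi_t\|\le C\Lambda|h_t|^2. \tag{16}$$

With probability at least $1/2$, we have $\sum_{t<T}\|\xi_t\|\le2T\sigma$. On this event, induction gives $|h_t|\le D^t\sqrt\sigma$ for a constant $D=D(\Lambda)$. The induction requires $2T\sigma\le\sqrt\sigma$ and $D^T\sqrt\sigma\le1/\Lambda$, and both hold for small $c$.

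Iterating (16) and enlarging $D$ gives $\|e_T+X\theta_*\|\le D^T\sigma$. By Lemma 4, for small $c$,

$$\|e_T\|\ge(2eC_2K)^{-T}\sqrt\sigma-D^T\sigma\ge2\sigma^{2/3}$$

on this event. □

**Lemma 8** (From a cycle to the floor). *Suppose $\mathcal C$ contains $\Sigma$ and matrices $S_1,\dots,S_k$ of norm at most $\kappa$ with $(I-S_k)\cdots(I-S_1)=0$. There are reward-free $C$-regular samplers with $\sqrt{\mathbb E\|e_T\|^2}\le C\sigma$ for all $\|\theta_*\|\le1$, at the following deterministic horizons.*

*(a) $T\le C\min\{\log(1/\sigma),k\}$.*

*(b) $T\le Ck\log\log(e^e/\sigma)$, for a sampler whose only inputs at step $t$ are $t$ and $\theta_t$.*

*Proof.* For $S\in\mathcal C$, fix weights $w^S\ge0$ with $H(w^S)=S$. An *$S$-step with anchor* $\hat\theta$, where $\|\hat\theta\|\le1$, uses

$$w_{t,i}=w_i^S\big/f[z_i^\top\theta_t,z_i^\top\hat\theta].$$

When $\hat\theta=\theta_t$, this is the $1/f'$ reweighting of DPO-Mix-P [2]. If $\|S\|\le\kappa$ and the anchor satisfies $\|\hat\theta\|\le C|h_t|$, the step is $C$-regular.

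Let $\varepsilon=\|\hat\theta-\theta_*\|\le2$. Since $\log f'$ is $1$-Lipschitz, (2) gives, for every $\theta_t$,

$$e_{t+1}=(I-\widetilde S)e_t+\xi_t,\qquad e^{-\varepsilon}S\preceq\widetilde S\preceq e^\varepsilon S. \tag{17}$$

A *contraction step* takes $S=\Sigma/(e^2\kappa)$. For any anchor, it satisfies $\|e_{t+1}\|\le q\|e_t\|+\|\xi_t\|$ with $q=1-e^{-4}/\kappa$. Hence, for $M\ge2$,

$$O(\log M)\text{ contraction steps reduce an RMS error }M\sigma\text{ to }C\sigma. \tag{18}$$

A *cycle* takes $S_1,\dots,S_k$ in order. Let $x$ and $x'$ be the error norms before and after it. Let $\varepsilon$ be its largest anchor error, and let $\Xi$ bound the sum of its noise norms. By (17), every error within the cycle has norm at most $C^k(x+\Xi)$. Also $\|\widetilde S-S\|\le4\kappa\varepsilon$ at each step. Unrolling (17) around the vanishing product gives

$$x'\le C^k(\varepsilon x+\Xi). \tag{19}$$

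(a) By (18), contraction steps with anchor $0$ reach the floor in $O(\log(1/\sigma))$ steps.

To reach it in $O(k)$ steps, first make one such step. Then

$$\theta_1=\Gamma(\theta_*)+\xi_0,\qquad\Gamma(\theta):=\sum_i4w_i^S\big(f(z_i^\top\theta)-\tfrac12\big)z_i.$$

On the unit ball, $\|\Gamma(\theta)-\Gamma(\theta')\|\ge c\|\theta-\theta'\|$. Let $\hat\theta$ minimize $\|\Gamma(\theta)-\theta_1\|$ over that ball. Then $\|\hat\theta-\theta_*\|\le C\|\xi_0\|$ and $\|\hat\theta\|\le C\|\theta_1\|$.

Run one cycle with this anchor. Since $\varepsilon\le\min\{2,C\|\xi_0\|\}$ and $x\le1+\|\xi_0\|$, we have $\varepsilon x\le C\|\xi_0\|$. By (19), the RMS error after the cycle is at most $C^k\sigma$. Finish with (18).

(b) At every step, take the anchor to be the projection of $\theta_t$ onto the unit ball. Within a cycle, $\varepsilon\le\min\{2,C^k(x+\Xi)\}$. Treating $x\le\Xi$ and $x>\Xi$ separately in (19) gives

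$$x'\le Q\big(\min\{x,x^2\}+\Xi\big),\qquad Q=C^k.$$

Run $O(k)$ contraction steps, followed by $n$ cycles, where $n\ge1$ is the least integer with $2^{-2^n}\le\sigma$. Let $\Xi$ now be the sum of the noise norms over all these steps, and let $x_j$ be the error norm after $j$ cycles. The initial steps ensure $x_0\le1/(8Q)+\Xi$.

If $\Xi\le1/(8Q^2)$, then $y_j=2Qx_j$ satisfies $y_0\le1/2$ and $y_{j+1}\le\max\{y_j^2,4Q^2\Xi\}$. This is the quadratic phase of [1], and it gives $x_n\le2^{-2^n}+2Q\Xi$.

Otherwise $x_0\le2Q\Xi$, and the linear bound gives $x_n\le(2Q)^{n+1}\Xi$.

In both cases $x_n\le\sigma+(2Q)^{n+1}\Xi$, so the RMS error is at most $C^{kn}\sigma$. By (18), another $O(kn)$ steps reach the floor. □

## 7 Main theorems

**Theorem 1** (Cube-root law). *Suppose Assumption 1 holds.*

*(a) With probability at least $1-e^{-d}$, every schedule $H_1,\dots,H_T\in\mathcal C$ of length $T\le c(d/(K^2\log N))^{1/3}$ satisfies*

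$$\|(I-H_T)\cdots(I-H_1)\|\ge(c/K)^T.$$

*(b) In the Gaussian model, with probability at least $1-2e^{-d}$,*

$$c\left(1+\Big(\frac d{K^2\log N}\Big)^{1/3}\right)\le T_*\le C\left(1+\Big(\frac{\kappa(\kappa-1)^2d}{\log N}\Big)^{1/3}\right).$$

*(c) In the reparametrized tabular model, with probability at least $1-2/d$,*

$$c(d/\log d)^{1/3}\le T_*\le C(d\log d)^{1/3}.$$

*The constants in (a) and (b) are absolute. Those in (c) depend on $\kappa$ and $K$.*

*Proof.* Part (a) follows from Proposition 1 and Lemma 4. Together with $T_*\ge1$, it gives both lower bounds on $T_*$. The upper bounds follow from (15) and Lemmas 5 and 6. □

For equally spaced eigenvalues in $[1,\kappa]$ with $1<\kappa\le2$, part (b) is also sharp in the anisotropy:

$$T_*\asymp1+\big((\kappa-1)^2d/\log N\big)^{1/3}.$$

In particular, a spectral spread that is a large constant times $\sqrt{\log N/d}$ already rules out one-step cancellation.

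**Theorem 2** (Optimal horizon for empirical DPO). *Fix $\kappa$ and $K$, consider the Gaussian model, and put $T_0=1+(d/\log N)^{1/3}$. There are constants $C,\sigma_0>0$ such that, with probability at least $1-2e^{-d}$ over the features, the following holds for all $0<\sigma\le\sigma_0$.*

*(a) A reward-free $C$-regular sampler achieves $\sqrt{\mathbb E\|e_T\|^2}\le C\sigma$, for all $\|\theta_*\|\le1$ and all noise allowed in (1), at a deterministic horizon*

$$T\le C\min\{\log(1/\sigma),T_0\}.$$

*(b) Any $\Lambda$-regular sampler with this guarantee at a deterministic horizon $T$, even one that uses $\theta_*$, has*

$$T\ge c\min\{\log(1/\sigma),T_0\},\qquad c=c(K,\Lambda)>0.$$

*(c) A reward-free $C$-regular sampler that uses only the step number and the current iterate achieves the same guarantee at a horizon $T\le CT_0\log\log(e^e/\sigma)$.*

*Proof.* Work on $\mathcal G$ and the event of Lemma 5. Parts (a) and (c) follow from (15) and Lemma 8.

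For (b), choose $\sigma_0\le1/2$ so that $C\sigma<\sigma^{2/3}$ for all $\sigma\le\sigma_0$. A unit vector $\theta_*$ excludes $T=0$. Lemma 7 excludes $1\le T\le c\min\{\log(1/\sigma),\tau\}$. Together these give the claim, after decreasing $c$. □

**Remark 2** (Why the sampler must be restricted). A sampler that knows $\theta_*$ and has no regularity constraint can steer exact DPO to $\theta_*$ in two steps. Suppose the $z_i$ span $\mathbb R^d$ and all $z_i^\top\theta_*$ are nonzero. By (2), one step can subtract from $e_0$ any element of the cone $\mathcal K$ generated by the vectors $\operatorname{sign}(z_i^\top e_0)z_i$.

Both $\mathcal K$ and its dual $\mathcal K^*$ have nonempty interior. These interiors meet, since a separating vector $y\ne0$ would lie in $\mathcal K^*$ and satisfy $\|y\|^2\le0$. Take $v$ in both interiors. For large $M$ we have $e_0+Mv\in\mathcal K$, so the first step can reach $e_1=-Mv$. All signs are now reversed, and $e_1\in-\mathcal K$. The second step can therefore reach $0$.

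**Remark 3** (Scope). The theorems count gradient steps at a prescribed noise level, and make no claim about the number of preference labels. The weights in Section 5 solve linear feasibility problems with $N$ variables, and we do not show how to find them efficiently when $N$ is exponentially large. We do not close the logarithmic gap in Theorem 1(c), or decide whether the log-log factor in Theorem 2(c) is necessary.
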